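# A Short Convergence Proof for the Flexibility Index Algorithm of Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Chen and Grossmann gave a finitely convergent algorithm for the flexibility index of systems that are linear in the controls and quadratic in the uncertain parameters, with non-negative coefficients on the squares. This note gives a short proof of their convergence theorem. The proof treats the master problem as a test of whether the vertices of the current box are feasible, and it makes no use of overestimation. As in the original, the nominal point is feasible, the first subproblem has a finite value, all problems are solved exactly, and the disjunctions have a valid big-M constant. With zero or sufficiently small tolerance, the algorithm returns the index within $2^n$ iterations for $n$ parameters. This holds for any positive bounds on the dual multipliers. The master value is also shown to be a lower bound on the index when the deviations are symmetric and the multiplier bounds are large enough. An example shows that this lower bound can fail for asymmetric deviations.

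**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, quadratic systems, finite convergence

## Introduction

The flexibility index was introduced by Swaney and Grossmann in 1985 to measure how much uncertainty a fixed design can absorb.[1] Let $R\subseteq\mathbb R^n$ be the set of parameter values $\theta$ for which some setting of the controls satisfies all process constraints. Given a nominal point $\theta^N$ and deviations $\Delta\theta^\pm\ge0$, put

$$T(\delta)=\{\theta\mid\theta^N-\delta\Delta\theta^-\le\theta\le\theta^N+\delta\Delta\theta^+\},\qquad F=\sup\{\delta\ge0\mid T(\delta)\subseteq R\}.\tag{1}$$

The number $F$ is the flexibility index.

Swaney and Grossmann showed that a coordinatewise convexity condition reduces the computation of $F$ to the $2^n$ vertex directions.[1] For linear systems, Zhang et al. used duality to search these directions with one mixed-integer linear program (MILP).[2] Jiang, Chen and Grossmann extended this approach to quadratic systems by alternating a subproblem along one direction with an MILP master problem.[3] Their main theorem, Proposition 6 of Ref. 3, is that the iteration reaches $F$ in finitely many steps from any starting direction.

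The only earlier proof known to me is theirs. It uses two theorems of Ref. 1 and determines which McCormick plane[4] is active along each direction. It then describes the feasible region of the overestimated system and compares four versions of the master problem, with separate cases where they disagree. From this it derives strict bounds on $F$.

The present proof replaces those steps by one equivalence: *the master value in a direction equals the current upper bound exactly when the corresponding vertex is feasible*. The only outside results used are Farkas' lemma and linear programming (LP) duality. The proof also shows that the bounds on the dual multipliers need not be large. This is useful because certifying such bounds is hard in general bilevel programming.[5]

The individual tools are known. The coordinatewise argument in Proposition 1 is the idea of Swaney and Grossmann, written directly for this class of systems. The correspondence between bounded multipliers and penalized slacks is standard, and related feasibility tests appear in adjustable robust optimization.[6,7] The descent through finitely many candidates follows the pattern of Dinkelbach's method.[8] The contribution here is to recognize the master problem of Ref. 3 as such a feasibility test.

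The next two sections state the problem and give the whole convergence proof (Propositions 1–3). A numerical example and conclusions follow. Appendix A proves the supplementary lower bound, and Appendix B records how the formulas of Ref. 3 are read.

## Problem statement

The constraints are

$$g(\theta)+Bz\le0,\qquad g_j(\theta)=\theta^TQ_j\theta+a_j^T\theta+c_j,\quad j\in J,\tag{2}$$

where $z$ is the vector of controls and $J$ is finite. Throughout, as in Ref. 3, the diagonal entries of every $Q_j$ are non-negative and $\theta^N\in R$. The functions $g_j$ need not be convex. By Farkas' lemma,

$$R=\{\theta\mid\lambda^Tg(\theta)\le0\ \text{ for all }\lambda\ge0\text{ with }B^T\lambda=0\}.\tag{3}$$

In particular, $R$ is closed.

**Proposition 1.** If all vertices of $T(\delta)$ lie in $R$, then $T(\delta)\subseteq R$.

**Proof.** Let $\theta,\theta'\in R$ differ in one coordinate, and let $z,z'$ be feasible controls for them. The diagonal of $Q_j$ is non-negative, so $g_j$ is convex on the segment from $\theta$ to $\theta'$. Hence $(1-t)z+tz'$ is a feasible control for $(1-t)\theta+t\theta'$ for every $t\in[0,1]$, and $R$ contains the segment. Starting from the vertices, it follows that $R$ contains the edges of the box, then its two-dimensional faces, and by induction the whole box. ■

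## New proof for the flexibility index algorithm

### Basic idea

By Proposition 1, an upper bound $F^U$ equals $F$ if every vertex of $T(F^U)$ is feasible. If some vertex is infeasible, the ray toward it leaves $R$ before $F^U$ and gives a better bound. So the master problem only has to find an infeasible vertex whenever there is one. The next two subsections define the subproblem and master problem of Ref. 3, and the third shows that the master problem does this.

### Subproblem

For $x\in\{0,1\}^n$, let $v(x,\delta)$ be the vertex of $T(\delta)$ with coordinates

$$v_i(x,\delta)=\theta_i^N+\delta\,[x_i\Delta\theta_i^+-(1-x_i)\Delta\theta_i^-].$$

The subproblem finds where this ray first leaves $R$:

$$\delta^*(x)=\sup\{\delta\ge0\mid v(x,t)\in R\text{ for all }t\in[0,\delta]\}.\tag{S}$$

From the definitions and the closedness of $R$,

$$F\le\delta^*(x),\qquad\text{and}\qquad v(x,\delta)\notin R\ \Longrightarrow\ \delta^*(x)<\delta.\tag{4}$$

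### Master problem

Let $F^U$ be the current upper bound, and write $T(F^U)=\{\theta\mid\theta^L\le\theta\le\theta^U\}$. Each monomial $\theta_i\theta_k$ of each $g_j$ is replaced by an affine function

$$P(\theta)=\theta_i\theta_k-(\theta_i-\alpha)(\theta_k-\beta).\tag{5}$$

The secants and McCormick planes of Ref. 3 are the following choices.

| Term of $g_j$ | $(\alpha,\beta)$ |
|---|---|
| square, $k=i$ | $(\theta_i^L,\theta_i^U)$ |
| product with positive coefficient | $(\theta_i^L,\theta_k^U)$ or $(\theta_i^U,\theta_k^L)$ |
| product with negative coefficient | $(\theta_i^L,\theta_k^L)$ or $(\theta_i^U,\theta_k^U)$ |

For a product, the direction $x$ selects one of the two opposite corners. I allow any selection rule such that

$$\alpha=v_i(x,F^U)\quad\text{or}\quad\beta=v_k(x,F^U).\tag{6}$$

Squares satisfy (6) automatically, and so do all the rules of Ref. 3. Its Eqs. (25)–(26) take $\alpha=v_i$. Its Appendix B takes the corner $(v_i,v_k)$ when that corner is a candidate, and otherwise $(v_i,v_k)$ shares a coordinate with both candidates.

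Each product is represented by a variable $w$ with $w=P$ and $|w-P'|\le M$, where $P$ is the selected plane and $P'$ is the other one. As in Eq. (30) of Ref. 3, the constant $M$ is assumed *valid*: $|P-P'|\le M$ on $T(F^U)$, so that the second condition is redundant.

Let $\ell(x,\delta)$ be the value of the linearized $g$ at $v(x,\delta)$. For fixed $x$, the inner problem maximizes $\delta\in[0,F^U]$ subject to $\ell(x,\delta)+Bz\le0$. With $y=(z,w)$ and the rows for $w$ included, it is an LP

$$\max_{\delta,y}\{\delta\mid e\delta+Dy\le h,\ \ 0\le\delta\le F^U\},\tag{7}$$

where $e$ and $h$ depend on $x$. This LP may be infeasible.

The MILP that is actually solved, (M4) in Ref. 3, is obtained by dualizing (7) and applying Glover's linearization[9] to the products of binary variables and multipliers $\pi$. For binary $x$, that linearization reproduces the products exactly and adds only the bounds $\pi\le\bar\pi$. The entries of $\bar\pi$ are the positive constants $M_\lambda,M_\mu,M_\nu$ of Ref. 3. The master problem is therefore

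$$\begin{aligned}F^L&=\min_{x\in\{0,1\}^n}m(x),\\ m(x)&=\min_{\pi,\eta}\{h^T\pi+F^U\eta\mid e^T\pi+\eta\ge1,\ D^T\pi=0,\ 0\le\pi\le\bar\pi,\ \eta\ge0\}.\end{aligned}\tag{M}$$

### Properties of the master problem

**Proposition 2.** Let $M$ be valid and let $\bar\pi$ have positive entries. For every $x$, we have $m(x)\le F^U$, with equality if and only if $v(x,F^U)\in R$.

**Proof.** The LP defining $m(x)$ is the dual of

$$\max_{\delta,y,s}\{\delta-\bar\pi^Ts\mid e\delta+Dy\le h+s,\ \ 0\le\delta\le F^U,\ \ s\ge0\}.\tag{8}$$

Problem (8) is feasible for large $s$, and its objective is at most $F^U$. By LP duality, its maximum is attained and equals $m(x)$. The objective equals $F^U$ only for $\delta=F^U$ and $s=0$. Thus $m(x)=F^U$ if and only if $\ell(x,F^U)+Bz\le0$ for some $z$.

By (6), the subtracted product in (5) vanishes at $v(x,F^U)$. Hence $\ell(x,F^U)=g(v(x,F^U))$, and the condition just obtained says that $v(x,F^U)\in R$. ■

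### Algorithm

The algorithm of Ref. 3 is as follows.

*Step 1.* Fix a direction $x_0$ and a tolerance $\varepsilon\ge0$.

*Step 2.* Compute $F^U=\delta^*(x_0)$.

*Step 3.* Solve (M) on $T(F^U)$, obtaining $F^L$ and any minimizer $x^*$.

*Step 4.* Stop if $F^U-F^L\le\varepsilon$. Otherwise repeat from Step 2 with $x^*$ in place of $x_0$.

Step 3 needs a bounded box, so the algorithm is defined only when the initial value $\delta^*(x_0)$ is finite.

**Proposition 3 (convergence theorem).** Let the diagonals of the $Q_j$ be non-negative, let $\theta^N\in R$, let $M$ be valid, and fix any positive multiplier bounds. From every $x_0$ with $\delta^*(x_0)<\infty$, and for every $\varepsilon\ge0$, the algorithm stops within $2^n$ iterations. If $\varepsilon$ is zero or sufficiently small, it stops with $F^L=F^U=F$.

**Proof.** In every iteration, $F\le F^U$ by (4) and $F^L\le F^U$ by Proposition 2.

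If $F^L=F^U$, then every vertex of $T(F^U)$ lies in $R$ by Proposition 2. Proposition 1 gives $T(F^U)\subseteq R$, so $F^U=F$.

If $F^L<F^U$, then $v(x^*,F^U)\notin R$ by Proposition 2, so $\delta^*(x^*)<F^U$ by (4).

Thus $F^U$ strictly decreases until the algorithm stops, and none of the $2^n$ directions is used twice. With $\varepsilon=0$, it can stop only in the first case. The gap $F^U-F^L$ is determined by the current direction and so has finitely many possible values. Any $\varepsilon$ below all the positive ones acts like $\varepsilon=0$. ■

This completes the proof of the main theorem. The final direction satisfies $\delta^*(x_0)=F$, so the index is attained in a vertex direction.

Whether $F^L$ bounds $F$ from below is a separate question, which matters only when a coarse tolerance stops the run early. Call $\bar\pi$ *adequate* if, for every $x$, the number $m(x)$ equals the value of (7) when (7) is feasible and is negative otherwise. The proof in Ref. 3 assumes this property. For a given box, it holds for all sufficiently large $\bar\pi$, because the dual of (7) has an optimal solution in the first case and is unbounded in the second.

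**Proposition 4.** If, in addition to the hypotheses of Proposition 3, $\Delta\theta^+=\Delta\theta^-$ and $\bar\pi$ is adequate for the current box, then $F^L\le F$. A stop in Step 4 then gives $0\le F^U-F\le\varepsilon$.

**Proof.** See Appendix A.

## Numerical example

This example shows that the symmetry assumption in Proposition 4 cannot be dropped. Take no controls, $\theta^N=(0,0)$, $\Delta\theta^+=(4,4)$, $\Delta\theta^-=(1,1)$, and

$$g_1=3\theta_1+3\theta_2-\theta_1\theta_2-8,\qquad g_2=-\theta_1-\theta_2-2.$$

The subproblem values are listed in Table 1. The smallest is $F=1/2$.

**Table 1.** Subproblem values, and inner values for $F^U=1$

| $x$ | Limiting constraint on the ray | $\delta^*(x)$ | Value of (7) |
|---|---|---|---|
| $(0,0)$ | $2\delta-2\le0$ | $1$ | $1$ |
| $(1,0)$, $(0,1)$ | $4\delta^2+9\delta-8\le0$ | $(\sqrt{209}-9)/8\approx0.682$ | $7/12$ |
| $(1,1)$ | $-8(2\delta-1)(\delta-1)\le0$ | $1/2$ | $1$ |

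Start from $x_0=(0,0)$, so that $F^U=1$ and the box is $[-1,4]^2$. The vertices $(-1,-1)$ and $(4,4)$ are feasible, so their inner values are $1$.

In the other two directions, case (3) of Appendix B of Ref. 3 selects the corner $(-1,-1)$. The first constraint becomes $4(\theta_1+\theta_2)-7\le0$, which is $12\delta-7\le0$ on the ray. With adequate multiplier bounds,

$$F^L=7/12>1/2=F.$$

The inequality $F^L<F$ in Proposition 5 of Ref. 3 therefore does not extend to asymmetric deviations. With $\varepsilon=5/12$, the run would stop here with $F^U-F>\varepsilon$.

With $\varepsilon=0$, the run converges as Proposition 3 guarantees. The second iteration has $F^U\approx0.682$, and only the vertex in direction $(1,1)$ is infeasible. The third iteration ends with $F^L=F^U=1/2$.

## Conclusions

Under the hypotheses of Proposition 3, finite convergence of the algorithm of Jiang, Chen and Grossmann follows from two facts. Feasible vertices imply a feasible box, and the master problem finds an infeasible vertex whenever one exists. Neither fact depends on the sign of the linearization error inside the box, on feasibility of the inner problem, or on the size of the positive multiplier bounds. Those matters enter only when the gap is used as an error estimate. That use is justified for symmetric deviations with adequate bounds, and it can fail for asymmetric deviations.

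## Notation

$F$, $F^U$, $F^L$ = flexibility index, current upper bound, master value

$g$, $\ell$ = parameter part of the constraints, and its linearization along a ray

$M$, $\bar\pi$ = big-M constant of the disjunctions, multiplier bounds

$m(x)$, $\delta^*(x)$ = master value and subproblem value in direction $x$

$R$, $T(\delta)$ = feasible parameter region, uncertainty box

$v(x,\delta)$ = vertex of $T(\delta)$ in direction $x$

## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31(4):621-630.
2. Zhang Q, Grossmann IE, Lima RM. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62(9):3109-3123.
3. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64(7):2486-2499.
4. McCormick GP. Computability of global solutions to factorable nonconvex programs: Part I. *Math Program.* 1976;10(1):147-175.
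5. Kleinert T, Labbé M, Plein F, Schmidt M. There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization. *Oper Res.* 2020;68(6):1716-1721.
6. Ayoub J, Poss M. Decomposition for adjustable robust linear optimization subject to uncertainty polytope. *Comput Manag Sci.* 2016;13(2):219-239.
7. Bertsimas D, Shtern S. A scalable algorithm for two-stage adaptive linear optimization. arXiv:1807.02812, 2018.
8. Dinkelbach W. On nonlinear fractional programming. *Manage Sci.* 1967;13(7):492-498.
9. Glover F. Improved linear integer programming formulations of nonlinear integer problems. *Manage Sci.* 1975;22(4):455-460.

## Appendix A: Proof of Proposition 4

Since $F\ge0$, assume $F^L>0$. By adequacy, (7) is feasible for every $x$ and has value $m(x)\in[F^L,F^U]$.

The vector $\ell(x,\delta)$ is affine in $\delta$. On the box, the subtracted product in (5) is non-positive in the first two rows of the table following (5), and non-negative in the third. Hence

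$$g(v(x,\delta))\le\ell(x,\delta),\qquad0\le\delta\le F^U.\tag{A1}$$

With symmetric deviations, $(\theta_i^N-\alpha)(\theta_k^N-\beta)$ has the same value for opposite corners. So $p=\ell(x,0)$ does not depend on $x$.

Fix $\lambda\ge0$ with $B^T\lambda=0$. Each affine function $\phi_x(\delta)=\lambda^T\ell(x,\delta)$ satisfies $\phi_x(0)=\lambda^Tp$ and $\phi_x(m(x))\le0$. There are two cases.

- If $\lambda^Tp\le0$, then $\phi_x(F^L)\le0$ for every $x$, because $0<F^L\le m(x)$.
- If $\lambda^Tp>0$, then every $\phi_x$ is decreasing, so $\phi_x(F^U)\le0$ for every $x$.

By (A1), $\lambda^Tg\le0$ at all vertices of $T(F^L)$ or at all vertices of $T(F^U)$. In either case, Proposition 1 applied to the single inequality $\lambda^Tg\le0$ shows that this inequality holds on $T(F^L)$. Since $\lambda$ was arbitrary, (3) gives $T(F^L)\subseteq R$. Thus $F^L\le F$. ■

## Appendix B: Correspondence with the original formulation

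Where the displayed formulas of Ref. 3 differ from its stated construction, this note follows the stated construction.

(1) *Subproblem.* Ref. 3 defines $\delta^*(x)$ as the smallest local maximum, so that the whole path from the nominal point is feasible. This is (S). Its Eq. (19) is a device for finding that value with a local solver, and with controls the device need not isolate it. For example, the constraints $-\delta^2-z\le0$, $3\delta-2+z\le0$ and $0\le\delta\le3$ allow $\delta\in[0,1]\cup[2,3]$, and Eq. (19) adds nothing. Both the original proof and this one take Step 2 to return $\delta^*(x)$.

(2) *Choice of planes.* A product is linearized according to the sign of its coefficient in the constraint where it occurs. This agrees with the text preceding (M1) and with Eq. (31) of Ref. 3.

(3) *Signs in the dual.* In the version of Ref. 3 available to me, the objective terms containing $M$ in (M3) and (M4) have the opposite sign to those obtained by dualizing (M2). Problem (M) uses the actual dual, as does Eq. (D4) of Ref. 3.
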